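# The Complexity of Affine Analysis under Borrowable Fractional Ownership Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ownership types are meant to make programs with references easier to verify. We ask how much easier, for the borrowable fractional ownership types of Nakayama et al. We consider recursive programs with integer references, affine arithmetic and non-deterministic branching. We require that reads have positive ownership and that alias annotations hold on every path. If a program of size n has such a typing with at most m lifetimes in scope at each point, then all affine relations among its integer variables can be computed with n^O(m) arithmetic operations, without access to the typing. When functions may return tuples, deterministic time n^Ω(m) is unconditionally necessary, and this is tight for programs that only copy bits. With single results and unbounded m, checking an affine assertion is coNP-complete. Allowing reads at ownership zero, or letting alias annotations prune paths, makes the problem EXPTIME-hard with one lifetime.

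**Keywords:** Ownership types · Affine relations · Complexity of program analysis

## 1 Introduction

A dataflow analysis is *exact* if it finds precisely the facts that hold on all control-flow paths. Without references, Karr's algorithm [2] and its interprocedural extension [3] find all affine relations with polynomially many operations. References destroy this tractability. With one level of pointers, aliases can still be computed efficiently [4], but exact def-use analysis is already NP-hard [5].

Ownership types restrict aliasing for the benefit of verifiers. ConSORT [6] divides the ownership of a cell into fractions, and RustHorn [7] lends it for the duration of a lifetime. Nakayama, Matsushita, Sakayori, Sato and Kobayashi [1] combine the two, and translate typed programs into programs without references. The translation guesses the final value of each borrow, called its *prophecy*, and later checks the guess with an equality guard.

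One might hope to obtain an exact analysis by running Karr's algorithm on the translation. Figure 1 shows why this fails.

```
choose(x, y) { if _ then x else y }
let x = mkref 0 in  let y = mkref 0 in
newlft β in
let z = choose(x, y) in    // x and y are lent during β
endlft β;
assert( *x = 0 )
```
*Fig. 1. An assertion lost by affine analysis of the prophecy translation*

Let p be the prophecy of `z`. After the call, the translated values of `x` and `y` are (p, 0) or (0, p), and their affine hull is x + y = p. The guard p = 0 then gives only x + y = 0. Nor is there a general remedy, because affine analysis with equality guards is undecidable [8].

In this paper we ask whether these types lower the complexity of exact analysis, and which of their features determines the cost. Call a program *m-typable* if it can be typed with at most m lifetimes in scope, with positive ownership at reads, and with alias annotations that hold on every path. For programs with affine arithmetic and non-deterministic branches, we prove the following.

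1. Exact affine analysis of m-typable programs takes n^O(m) arithmetic operations (Theorem 1). Fractions and alias annotations do not affect the bound, and recursion may keep unboundedly many cells and lifetimes alive. The algorithm receives only m and the unannotated program.
2. If functions may return tuples, as in the `minmax` example of [1], the exponent must grow linearly with m (Theorem 2). This uses no complexity assumption.
3. If functions return one value, as in the formal syntax of [1], assertion checking with unbounded m is coNP-complete (Theorem 3).
4. The conditions on reads and on alias annotations are both needed. Without either one, the problem is EXPTIME-hard for m = 1 (Theorem 4).

Sections 2 and 3 fix the language and the type system. Section 4 presents the analysis and Section 5 the hardness results. Sections 6 and 7 discuss related and future work. The appendices contain all proofs.

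## 2 Source Language

### 2.1 Syntax

We use the language of [1] with affine arithmetic, non-deterministic branches and tuples of results:

```
e ::= (x₁,…,xⱼ) | let x = o in e | let x = y in e
    | let x = mkref y in e | let x = *y in e | x := y; e
    | if _ then e₁ else e₂ | let (x₁,…,xⱼ) = f(y₁,…,yₗ) in e | fail
```

Here o is an affine expression with integer coefficients. Each variable is an integer or a reference to an integer, and the arguments of a call are distinct variables. A program consists of mutually recursive functions and a parameterless `main`, which is never called.

A program is *single-result* if j = 1 throughout. It is a *copy program* if every o is 0 or 1. Exact def-use analysis reduces to analysing a copy program: store 1 at the definition of interest and 0 elsewhere.

### 2.2 Operational Semantics

The *points* of a function f are its expression occurrences, an entry en(f), and an exit ex(f). At the exit, the variables in scope are the parameters and the results. Points are connected by local edges, call edges and return edges, and `fail` has no successor. We write n for the input size, N for the number of points, and k ≥ 1 for a bound on the number of variables in scope.

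A *run* is a path from en(main) whose returns match its calls. Calls may remain pending. Every run executes in the usual way, with `mkref` allocating a fresh cell. Variables are immutable, and assignments change only the heap.

A relation among the integer variables in scope at q is *valid* if it holds after every run ending at q. *Assertion checking* asks whether a given affine equation is valid at a given point.

## 3 Type System

### 3.1 Types and Typing Rules

We recall the system of [1]. A reference of type ⟨α, r; β, s⟩ has lifetime α, holds ownership r, and has lent s until β ends. We require r, s ≥ 0 and r + s ≤ 1. If s > 0, we also require β ⊏ α in the lifetime order. If s = 0, we write ⟨α, r⟩. Types are added, in either order, by two rules:

- **Share:** ⟨α, r₁+r₂; β, s₁+s₂⟩ = ⟨α, r₁; β, s₁⟩ + ⟨α, r₂; β, s₂⟩.
- **Borrow:** ⟨α, r+s⟩ = ⟨α, r; β, s⟩ + ⟨β, s⟩.

A program is annotated with lifetime parameters and arguments, and with the commands `newlft`, `endlft` and `alias`. The rules are as follows.

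- `mkref` yields ⟨α, 1⟩ for some α in scope. Assignment requires r = 1.
- `let x = y` splits the type of y between x and y.
- `alias(x = y)` replaces the types of x and y by two types with the same sum.
- Both sides of a branch start with the same environment.
- A call instantiates the callee's lifetime parameters, respecting their order constraints. The arguments move to the callee at its input types and come back at its output types.
- A return splits the environment among the results, the output types of the parameters, and a discarded part.
- `newlft β` introduces a lifetime below all those in scope.
- `endlft β` deletes the references of lifetime β and turns each ⟨α, r; β, s⟩ into ⟨α, r+s⟩.

We make two conventions explicit. Discarded types must be well formed too. A function ends only the lifetimes it has created, newest first, and ends all of them before returning.

**Definition 1.** For m ≥ 1, a program is *m-typable* if it can be annotated so that:

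- (a) it is well typed;
- (b) every read uses a reference with r > 0;
- (c) on every run, the operands of every `alias` have the same address;
- (d) at most m lifetime variables are in scope at any point, counting parameters and local lifetimes not yet ended.

Condition (b) is optional in [1]. Condition (c) holds, for example, if the annotations come from a path-insensitive must-alias analysis. We attach each annotation command to the edge preceding it, so annotation does not change the points or the runs.

### 3.2 Ownership Invariants

Fix a typing as in Definition 1. We instrument states with two kinds of data.

The first is the stack λ₁, …, λₕ of live lifetimes, oldest first. Each execution of `newlft` pushes a fresh lifetime, and `endlft` pops it. Whenever β ⊏ α, the lifetime denoted by β is the newer one.

The second is a collection of *handles*, each consisting of an address and a type over the live lifetimes. There is a handle for each reference in the current type environment, each reference left in a caller's environment, and each discarded part. Discarded handles are never used, but `endlft` still updates them. A handle is *active* if r > 0, and its *content* is the content of its cell.

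Splits and `alias` commands are *transfers*: they consume handles and create new ones. Passing an argument or a result merely moves a handle. An execution is *alias-correct* if all its `alias` commands hold. In that case the handles of any one transfer share an address.

Writing [·] for the 0/1 indicator, define

  c_λ(⟨α, r; β, s⟩) = (r+s)·[λ = α] − s·[λ = β].

Both addition rules preserve the total of each c_λ, and the total of r. A state is *consistent* if, for each address and each j ≤ h, the sum of c_{λ₁} + … + c_{λⱼ} over the handles at that address is at most 1. The following is a form of the invariant in [1, Theorem 1].

**Lemma 1.** Alias-correct executions preserve consistency. In a consistent state, a handle used for an assignment is the only active handle at its address.

For a lifetime β of an execution, let G_β be the graph whose vertices are the handles with c_β ≠ 0 that occur in the execution. Two vertices are adjacent if they take part in the same transfer.

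**Lemma 2.** Suppose an alias-correct execution creates and ends β, and that ending β activates a handle z. Then the component of z in G_β contains a handle that is active just before β ends. Every such handle has the address of z.

We call such a handle a *partner* of z. A partner can be chosen from the graph and the types alone.

**Lemma 3 (Locality).** Let t be a path from en(f) that does not return from this activation of f. Call a handle *local* if it is a parameter or is created in t. Consider the alias-correct executions of t from consistent states. Every integer computed in t, and the content of every local handle while it is active, is an affine function of the integer arguments and the initial contents of the active parameters. These functions have integer coefficients and depend only on t.

Appendix A proves these lemmas.

## 4 Analysis

### 4.1 Summaries

For a reachable function f, let E_f relate two reference parameters if they have the same address on every run to en(f). A state at en(f) is *admissible* if it is consistent and E_f-related parameters share an address. A *generic* state consists of the parameters alone, with one separate cell for each class of E_f.

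Let B_q be the set of paths from the entry of q's function to q in which calls and returns are balanced. The *summary* (ρ_t, A_t) of t ∈ B_q is obtained by executing t symbolically from a generic state.

- For each reference variable v in scope at q, ρ_t(v) is the first variable in scope with the same address as v. Parameters are listed first.
- The integer matrix A_t maps the vector (1, integer arguments, initial cell contents) to the vector (1, final values of the variables in scope). The value of a reference here means its content.

The next lemma shows that a summary remains correct when the caller has more aliasing.

**Lemma 4.** Execute t ∈ B_q from an admissible state with heap H. The execution is alias-correct and enters each callee in an admissible state. Compare it with the generic execution on the same argument values, in which the cell of class U starts with in_U and ends with out_U.

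1. The two executions agree on the integer variables, on the contents of active variables, and on the contents of cells allocated in t.
2. Each cell a of H ends with content H(a) + Σ (out_U − in_U), summed over the classes U that point to a.

Thus a call can be evaluated by copying values in and adding differences back. Summaries can therefore be composed, or applied to a state, with polynomially many ring operations in k.

### 4.2 Algorithm

The following grammar generates the sets B_q, and the sets R_q of runs ending at q. It has O(N) productions.

| Production | Condition |
|---|---|
| B_en(f) → ε | |
| B_q → B_p e | e is a local edge from p to q |
| B_q → B_p call B_ex(g) return | p calls g and continues at q |
| R_en(main) → ε | |
| R_en(g) → R_p call | p calls g |
| R_q → R_en(f) B_q | q is a point of f other than en(f) |

Suppose each word t of a nonterminal X has a *feature vector* φ_X(t) over a field. *Saturation* maintains sets T_X of words, which are initially empty. It applies the productions to kept words in all possible ways, and keeps a new word exactly when its features lie outside the span of φ_X(T_X). If the dimension is at most D, each T_X has at most D elements.

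The analysis performs two saturations. The first computes the relations E_f and is described in Appendix B.2. In the second, the features of t ∈ B_q are the products

  A_t[i,j] · [ρ_t(v₁) = u₁] ⋯ [ρ_t(v_d) = u_d]  (0 ≤ d ≤ 2m).  (1)

There are at most (k+1)²(k²+1)^{2m} of them. The features of a run are 1 and the values of the variables in scope at its end.

Words are never stored in full. A word of B_q is represented by its summary, and a run by the values and aliasing of the variables in scope. The output at q is the space of affine relations satisfied by the kept runs to q.

### 4.3 Correctness

Let V_d be the set of functions on B_q that are integer combinations of products (1) with at most d indicators. It contains the constants, because A_t has an entry that is always 1.

**Lemma 5 (Rank bound).** Let q be a point of f in an m-typable program. Fix a run π to en(f) and a continuation κ such that πtκ is a run for t ∈ B_q. For each integer variable in scope at the end of κ, its value after πtκ, as a function of t, lies in V_{2m}.

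The idea is that aliasing matters only when a lifetime ends and a lender must learn the content of its cell. If the lifetime is in scope at q, this costs two indicators. Otherwise Lemma 2 supplies a partner that does not depend on t, and it costs nothing.

**Theorem 1.** Given m and an unannotated m-typable program, one can compute bases of the valid affine relations at all points with N·(k+1)^O(m) rational operations. For polynomial relations of degree at most d ≥ 1, the bound is N·(k+1)^O(dm).

On a Turing machine, assertion checking takes time n^O(m), deterministically for copy programs and with one-sided bounded error in general.

The proof is in Appendix B. Randomization is used only because values may have exponentially many digits.

*Remark 1.* Typability is a promise that the algorithm does not test. Any typing that satisfies Definition 1 justifies the output, but the algorithm never reads it.

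## 5 Hardness Results

The first result shows that the number of lifetimes belongs in the exponent, even without fractions.

**Theorem 2.** Let m ≥ 23. No deterministic multitape Turing machine checks assertions of m-typable copy programs in time O(n^{(m−10)/12}). For unbounded m, the problem is EXPTIME-hard. The hard programs return tuples, use only the ownerships 0 and 1, and need no `alias`.

With Theorem 1, this makes the deterministic complexity for copy programs n^Θ(m). In the proof, each lifetime carries one register, whose value is the position of a borrowed reference in a tuple. Without tuples the problem is easier.

**Theorem 3.** For single-result programs promised to be m-typable for some m, assertion checking is coNP-complete.

Finally we consider conditions (b) and (c). In [1], a false `alias` stops the run without counting as an assertion failure. We call this *trusting* the annotations. They are then part of the input, and validity refers to the surviving runs.

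**Theorem 4.** Assertion checking is EXPTIME-hard for well-typed single-result copy programs with one lifetime, in each of the following settings.

1. Reads at ownership zero are allowed, and there is no `alias`.
2. Condition (b) holds, and `alias` commands are trusted.

Appendix C proves these theorems.

## 6 Related Work

The closest algorithm is that of Müller-Olm and Seidl [3]. It computes the affine and bounded-degree polynomial relations of recursive programs without references, also counting arithmetic at unit cost. Theorem 1 extends this to m-typable programs with dynamic allocation and writes through dynamically chosen references. Saturation by linear independence is standard for weighted tree automata [9], and keeping representatives according to a rank bound is familiar from parameterized algorithms [10]. Our contribution is the rank bound obtained from ownership.

Landi and Ryder [4] showed that aliasing of single-level pointers is tractable, and our first saturation only recomputes such information. Muth and Debray [11] proved PSPACE- and EXPTIME-hardness for a range of flow-sensitive analyses. Theorem 4 locates hardness of this kind inside the type system of [1]. Our tableau grammar follows Cook [12]. Swernofsky and Wehar [13] obtained an unconditional bound similar to Theorem 2 for intersections of a context-free language with regular languages.

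The methods of [1, 6, 7] and their recent extensions [14, 15] handle branch conditions and richer assertions, and leave an undecidable problem to a solver. Flowistry [16] uses lifetimes to obtain a sound, modular approximation of information flow in Rust. We know of no earlier polynomial bound for exact affine or def-use analysis under a borrowing discipline.

## 7 Conclusion and Future Work

With owned reads and valid alias annotations, borrowable fractional ownership makes exact affine analysis take polynomially many operations for each fixed number of lifetimes in scope. When tuples are allowed, that number determines the exponent for copy programs up to a constant factor.

We have not treated nested references, and the exponent of our algorithm is too large for direct use. It would also be useful to have a version that is sound on every program and exact on typable ones.

## References

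1. Nakayama, T., Matsushita, Y., Sakayori, K., Sato, R., Kobayashi, N.: Borrowable fractional ownership types for verification. VMCAI 2024. arXiv:2310.20430
2. Karr, M.: Affine relationships among variables of a program. Acta Informatica 6 (1976)
3. Müller-Olm, M., Seidl, H.: Precise interprocedural analysis through linear algebra. POPL 2004
4. Landi, W., Ryder, B.G.: Pointer-induced aliasing: a problem classification. POPL 1991
5. Pande, H.D., Landi, W., Ryder, B.G.: Interprocedural def-use associations for C systems with single level pointers. IEEE Trans. Softw. Eng. 20 (1994)
6. Toman, J., Siqi, R., Suenaga, K., Igarashi, A., Kobayashi, N.: ConSORT: context- and flow-sensitive ownership refinement types for imperative programs. ESOP 2020
7. Matsushita, Y., Tsukada, T., Kobayashi, N.: RustHorn: CHC-based verification for Rust programs. ESOP 2020
8. Müller-Olm, M., Seidl, H.: A note on Karr's algorithm. ICALP 2004
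9. Seidl, H.: Deciding equivalence of finite tree automata. SIAM J. Comput. 19 (1990)
10. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. 243 (2015)
11. Muth, R., Debray, S.: On the complexity of flow-sensitive dataflow analyses. POPL 2000
12. Cook, S.A.: Characterizations of pushdown machines in terms of time-bounded computers. J. ACM 18 (1971)
13. Swernofsky, J., Wehar, M.: On the complexity of intersecting regular, context-free, and tree languages. ICALP 2015
14. Fujiwara, Y., Matsushita, Y., Suenaga, K., Igarashi, A.: Ownership refinement types for pointer arithmetic and nested arrays. ECOOP 2026
15. Nagatomi, T., Katsura, M., Kobayashi, N., Matsushita, Y., Sakayori, K.: Prophecy-based automated verification of message-passing programs. arXiv:2606.28066
16. Crichton, W., Patrignani, M., Agrawala, M., Hanrahan, P.: Modular information flow through ownership. PLDI 2022
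17. Hennie, F.C., Stearns, R.E.: Two-tape simulation of multitape Turing machines. J. ACM 13 (1966)
18. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)

## A Proofs of the Ownership Invariants

**Proof of Lemma 1.** Transfers preserve all the sums in the definition of consistency. An allocation creates a new address whose sums are 0 or 1. The command `newlft` repeats the last sum, and `endlft` deletes it and leaves the others unchanged. No other step affects the sums.

For j = h, each handle contributes its r ≥ 0. A writer contributes 1, so the other handles at its address have r = 0. ∎

**Proof of Lemma 2.** Adjacent vertices share an address, so the whole component does. Consider the sum of c_β over the members of the component that exist at a given time. It is 0 when β is created. A transfer preserves it, because all participants with c_β ≠ 0 lie in one component. An allocation can only increase it. Ending a newer lifetime deletes no vertex and changes no value of c_β.

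The sum is therefore non-negative just before β ends. At that time z has a type ⟨α, 0; β, s⟩ with s > 0, so c_β(z) < 0. Hence some existing member y has c_β(y) > 0, which means that its lifetime is β. Since β is the newest lifetime, y lends nothing. Its ownership is thus c_β(y) > 0. ∎

**Proof of Lemma 3.** We use induction along t, including its annotation commands. Which local handles are active is determined by t and the typing.

*Case: arithmetic, integer copy, read or allocation.* The new value is affine in earlier ones. A read uses an active handle by (b).

*Case: assignment.* The writer's content becomes an earlier integer. By Lemma 1, no other active handle is affected.

*Case: transfer.* If a created handle is active, then so is some consumed handle. They have the same content.

*Case: `endlft β`.* The lifetime β was created in t. So G_β consists of local handles and is determined by t. For each activated handle, fix a partner by Lemma 2 and use the partner's affine function.

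The remaining steps change no values. ∎

## B Proof of Theorem 1

### B.1 Auxiliary Lemmas

Along a path t from en(f), each reference has an *origin*, found by following copies, arguments and results backwards. The origin is a parameter of f or an allocation step of t. Two references have the same address exactly when their origins coincide or are parameters with the same address.

**Proof of Lemma 4.** Let t′ be a prefix of t, and suppose that two references share an address after πt′ for every run π to en(f). Then their origins coincide or are E_f-related. So they also share an address when t′ starts from any admissible state.

By (c), this applies to the operands of each `alias`, so the execution is alias-correct. It also applies to the E_g-related parameters of each callee g. With Lemma 1, this shows that callees are entered in admissible states.

A generic state can be instrumented to be admissible. Take the lifetime stack and the parameter types from any run to en(f). The contribution of a handle to a consistency sum is 0, r+s or r, and so is non-negative. Each sum of the generic state is part of a sum from that run, and hence is at most 1.

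Lemma 3 now applies to both executions. They compute the same integers and the same contents of active local handles. In particular, each assignment has the same *increment* (new content minus old content) in both.

The final content of a cell is its initial content plus the increments of the assignments whose origin denotes it. For cells allocated in t, these terms are the same in both executions, which completes (1). The assignments with origin in U have total increment out_U − in_U, which gives (2). ∎

**Proof of Lemma 5.** Let M be the set of lifetimes denoted by the lifetime variables in scope at q, so that |M| ≤ m. Call a handle *tracked* if it exists at the end of t or is created in κ, unless it was discarded during t.

The tracked handles, their types and the lifetime stack can be identified across all t ∈ B_q. Indeed, the environment at q is fixed by the typing, and the rest is fixed by π and κ.

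We prove the following by induction along κ:

> After κ has ended j lifetimes of M, the value of every integer variable, including those of callers, and the content of every active tracked handle lie in V_{2j}.

*Start of κ.* The arguments of f are fixed by π. By Lemma 4(1), the integers and the contents of the active variables at q lie in V₀. The callers' integers are constant. Any other active tracked handle was left in a caller or discarded before t. It stays active and unused throughout t, because t ends only lifetimes that it creates. By Lemma 1, t never writes to its cell, so its content is constant.

*Case: a step other than `endlft`.* Exactly as in Lemma 3, each new value is a fixed affine combination of earlier ones.

*Case: `endlft β` with β ∉ M.* A lifetime created in t and still live at q belongs to M. So β was created in π or in κ. The types of the handles local to t mention only lifetime arguments of f and lifetimes created in t, so these handles have c_β = 0.

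Consequently G_β is the same for all t, and it contains no handle discarded in t. By Lemma 2, each activated handle has a tracked partner that can be chosen independently of t. Its content is the partner's content, which lies in V_{2j}.

*Case: `endlft β` with β ∈ M.* Let z be an activated tracked handle. Let H_t be the heap after πt, extended by 0 to the cells allocated later. Then

  content(z) = H_t(addr z) + Σ_w [addr z = addr x_w] · δ_w.  (2)

Here w ranges over the assignments and allocations of κ so far, x_w is the handle written or created, and δ_w is the increment. For an allocation, the increment is the initial value. By the induction hypothesis, δ_w ∈ V_{2j}.

Name the cells allocated in π or κ by their allocation steps. By following origins through κ, each tracked handle has either a fixed address or the address of a fixed variable v in scope at q. In the second case, ρ_t(v) identifies the cell. If ρ_t(v) is a parameter, its address is fixed by π. Otherwise the cell was allocated in t, and two such cells are equal exactly when the values of ρ_t are equal.

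Thus [addr z = addr x_w] is a fixed 0/1 function of at most two values of ρ_t. It is therefore a sum of products of at most two indicators, and the sum in (2) lies in V_{2j+2}.

If z has a fixed address, the first term of (2) is 0 or lies in V₀ by Lemma 4(2). If z has the address of v, that term equals Σ_u [ρ_t(v) = u]·h_u(t). Here h_u is the expression of Lemma 4(2) when u is a parameter, and otherwise is row u of A_t applied to the fixed arguments. Each h_u lies in V₀, so the term lies in V₁. Hence content(z) ∈ V_{2j+2}.

This completes the induction, and j ≤ m throughout. ∎

**Lemma 6.** Saturate any context-free grammar with finite-dimensional features. Let F be a field-valued function on the words of a nonterminal Y. Suppose that whenever Y derives πXκ with terminal words π and κ, the map t ↦ F(πtκ) is a linear function of φ_X(t). If F vanishes on T_Y, then it vanishes on all words of Y.

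*Proof.* For a word t of X, let row(t) be the function (π, κ) ↦ F(πtκ) on these contexts of X. By hypothesis, every linear dependence among features also holds among rows. We show by induction on derivations that row(t) lies in the span of the rows of T_X.

Let t be obtained by one production from words t₁, …, tₗ of X₁, …, Xₗ. A context of X, together with fixed words for all but the i-th nonterminal, is a context of Xᵢ. We can therefore expand t₁, …, tₗ in turn by the induction hypothesis, with coefficients that do not depend on the context.

This writes row(t) as a combination of rows of words obtained by applying the production to kept words. Saturation has examined each of these, so their features, and hence their rows, lie in the required span. Finally, take X = Y and the empty context. ∎

### B.2 Main Proof

In our grammar, a context of B_q has the form assumed in Lemma 5. A context of R_p has an empty prefix. Its suffix is empty, or is a path as in Lemma 3, or is a call edge followed by such a path.

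*First saturation.* Define ρ°_t like ρ_t, but with all parameters pointing to separate cells. It records origins only, and it can be composed without any knowledge of the heap.

Give t ∈ B_q all products of at most two indicators of ρ°_t as features. Give a run the features 1 and [addr u = addr v], for u and v in scope.

In a fixed context of B_q, whether two final variables are aliases depends on at most two values of ρ°_t. In a fixed context of R_p, it is constant or equals one feature. So Lemma 6 applies to F = 1 and to F = 1 − [addr u = addr v]. The kept runs therefore determine the reachable functions and every E_f. All features are 0 or 1, so this takes polynomial time. We then delete the unreachable functions from the grammar.

*Second saturation.* By Lemma 4, the representation of a new word can be computed from those of its parts. Let F be an affine expression in the integer variables at q, and let Y = R_q. The hypothesis of Lemma 6 holds for the B-nonterminals by Lemma 5, and for the R-nonterminals by Lemma 3. Hence F = 0 is valid exactly when it holds on the kept runs. Gaussian elimination gives a basis of these relations.

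The dimension is D = (k+1)^O(m). Each of the O(N) productions is applied at most D² times, at a cost polynomial in D. This gives the stated bound.

For relations of degree at most d, use all products of d features. These include the products of fewer features, because 1 is a feature. A polynomial of degree at most d in the final values is linear in these products, so the same argument applies.

*Bit complexity.* In a copy program, every value in a generic execution is 0, 1 or a copy of an input. All features are then 0 or 1, so the linear algebra takes polynomial time in D.

In general, let K = n^O(m), with K ≥ n, bound the number of words kept over ℚ. Each is built from at most two earlier words and two edges, so its length is 2^O(K). Each step adds O(n) bits to the largest value. If the assertion F = 0 is invalid, then on some run F is a non-zero integer of 2^O(K) bits, which has at most 2^O(K) prime factors.

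For a large enough constant c, a random prime p of cK bits divides this integer with probability at most 1/4. The identities of Lemmas 3–5 have integer coefficients, so saturation over 𝔽_p decides exactly whether F ≡ 0 (mod p) on all runs. A valid assertion is always accepted, and an invalid one is rejected with high probability. ∎

## C Proofs of the Hardness Results

### C.1 Proof of Theorem 2

Consider l registers with values in {0, …, b−1}. The letter (i, a, a′) is *applicable* if register i holds a, and it sets that register to a′. A word is *successful* if, starting from all zeros, each letter is applicable in turn and all registers end at zero.

*From grammars to programs.* Take a context-free grammar over these letters. Each nonterminal becomes a function with lifetime parameters β₁, …, βₗ. It takes and returns an array of references x_{i,a} of type ⟨βᵢ, 1⟩, for 1 ≤ i ≤ l and 0 ≤ a < b. The output types of its parameters are ⟨βᵢ, 0⟩.

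The function chooses a production, or fails if there is none, and passes the array through the symbols of that production. A nonterminal is a call. A letter (i, a, a′) replaces row i by a row that has the old x_{i,a} at position a′ and fresh cells of lifetime βᵢ elsewhere. Unused ownership is discarded on return.

The main expression opens α, βₗ, …, β₁, in this order. It allocates cells cᵢ of lifetime α with content 0, and lets x_{i,0} borrow cᵢ fully for βᵢ. The other array entries are fresh. It calls the start symbol and sets v₀ = 1. Then, using the returned array, it executes the following for i = 1, …, l:

```
x_{i,0} := v_{i−1};  endlft βᵢ;  let vᵢ = *cᵢ in …
```

It finally ends α. This is an (l+1)-typable copy program with ownerships 0 and 1 and no `alias`.

By induction on the letters executed, the cell cᵢ is in row i exactly when all letters for register i have been applicable. In that case it occurs only at the position given by the register's value. Thus vᵢ = v_{i−1} if those letters were applicable and the register ends at zero, and vᵢ = 0 otherwise. So the assertion vₗ = 0 is invalid exactly when the grammar generates a successful word.

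*From machines to grammars.* Fix a deterministic one-tape machine and an input of length b−2. Suppose that the machine halts in fewer than b^j steps and never moves left of cell 0. We may assume that halting configurations repeat, and that acceptance is shown by a fixed tableau symbol *acc* at cell 0.

Place the computation on a cyclic tape of b^j cells. Each tableau entry after the first row is a fixed function δ of the three entries above it.

We use l = 2j registers as two j-digit counters, for time and position. A nonterminal that increments a counter has one production for each digit and each a < b−1. That production changes all lower digits from b−1 to 0, and changes the chosen digit from a to a+1. The position counter has one further production, which wraps around. Decrements reverse these letters. In particular, time cannot be decremented at 0.

For each tableau symbol σ there is a nonterminal C_σ. Whenever δ(σ₁, σ₂, σ₃) = σ, it has the production

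  C_σ → DecTime DecPos C_σ₁ IncPos C_σ₂ IncPos C_σ₃ DecPos IncTime.

It also has base productions, made of test letters (i, a, a). For each cell a < b that initially holds σ, one production tests that the time is 0 and the position is a. If σ is the blank, further productions test that the time is 0 and that a given higher digit of the position has a given non-zero value.

By induction on the time counter, C_σ has an applicable word exactly when the addressed tableau entry is σ, and every such word restores both counters. The start symbol sets the time to b^j − 1, invokes C_acc, and resets the time. A successful word therefore exists exactly when the machine accepts.

*Size and conclusion.* The grammar has O(j²b) symbols, and the program has O(j³b²) tokens. Taking j polynomial in b proves EXPTIME-hardness.

For fixed j, the program has size O(b³) and can be built in time O(b⁴). Let h = ⌊(m−3)/4⌋, so that h ≥ 5. By the time hierarchy theorem [17], some language lies in DTIME(b^h) but not in DTIME(b^{h−1}). A one-tape machine decides it in O(b^{2h}) steps, so j = 2h+1 suffices for all large inputs. The program then uses 4h+3 ≤ m lifetimes.

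An assertion checker running in time O(n^{(m−10)/12}) would decide this language in time O(b⁴ + b^{(m−10)/4}) = O(b^{h−1}). This is a contradiction. ∎

### C.2 Proof of Theorem 3

*Membership.* At the exit of a single-result function, ρ_t is fixed on the parameters, so only its value on the result can vary. Hence V_d = V₁ there for every d ≥ 1. Lemma 5 thus gives features of polynomial dimension at exits, whatever m is.

Function bodies are trees, so every other B-nonterminal has at most one production. Substitute these nonterminals away. The resulting grammar has polynomial size, and all its feature spaces have polynomial dimension.

Saturation may now be slow, but it keeps only polynomially many words. By Lemma 6, an invalid assertion F = 0 fails on a run described by a polynomially long list, in which each item applies one production to earlier items.

This run has at most exponential length, so its non-zero value of F has at most exponentially many bits. Some modulus of polynomially many bits therefore does not divide that value. Guess the list and the modulus, compute the relations E_f by the first saturation, and evaluate the summaries with that modulus. Composition uses only ring operations, so this verifies the violation in polynomial time.

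*Hardness.* Take a CNF formula with clauses 1, …, l, and define

```
pick⟨α,β⟩(c, g) { if _ then (g := 0; c) else mkref 0 }
```

Here β ⊏ α. Both parameters have input type ⟨α, 1⟩. The output types are ⟨α, 0; β, 1⟩ for c and ⟨α, 1⟩ for g, and the result has type ⟨β, 1⟩. The second branch discards the borrow of c.

The main expression opens α, βₗ, …, β₁. For each literal occurrence o, it allocates a cell c_o of lifetime α with content 0. It starts with v = 1 and rebinds v in two phases.

1. For each propositional variable X, allocate cells g_X and g_¬X of lifetime α with content v. For each occurrence o of a literal L over X, in clause i say, let z_o = pick⟨α, βᵢ⟩(c_o, g_¬L). Then let v be the sum of the contents of g_X and g_¬X.
2. For i = 1, …, l, write v through z_o for every o in clause i, and end βᵢ. Then let v be the sum of the contents of these c_o.

Call an occurrence *selected* if its call takes the first branch. The first phase leaves v = 0 if complementary literals are selected, and v > 0 otherwise. Step i of the second phase multiplies v by the number of selected occurrences in clause i. Hence the final assertion v = 0 is valid exactly when the formula is unsatisfiable. ∎

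### C.3 Proof of Theorem 4

Alternating polynomial space equals EXPTIME [18]. Take an alternating machine with a polynomially long tape and two moves from each non-halting configuration. A move off the tape leaves the head in place.

The program has one lifetime α and two cells with initial content 0. They are held by references c and d of type ⟨α, 1⟩. For each tape position i and symbol a, a reference x_{i,a} of type ⟨α, 0⟩ points to c's cell if position i holds a, and to d's cell otherwise.

For each machine state p and head position i, a function f_{p,i} takes c, d, all the references x, and a bit v. It returns v if p is accepting and 0 if p is rejecting. Otherwise it chooses a symbol a and executes

```
c := v;  let v′ = *x_{i,a} in …
```

The cell of d is never written. So v′ = v if a is the scanned symbol, and v′ = 0 otherwise.

For each move on a, the successor tape is formed by replacing the arguments for position i with zero-ownership copies of c and d. In an existential state, the function calls one successor with v′ and returns its result. In a universal state, it calls the first successor with v′, calls the second with the result of the first, and returns the second result.

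A call with v = 0 can only return 0. A call with v = 1 can return 1 exactly when its configuration is accepting. One direction is by induction on the execution, and the other by induction on an accepting tree. The main expression calls the initial configuration with v = 1 and asserts that the result is 0. This proves (1).

For (2), replace the displayed commands by `alias(x_{i,a} = c)` followed by `let v′ = v`. The program now has no reads. The runs that choose a wrong symbol are pruned, and the same induction applies. ∎
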